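\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{proposition}{\bf Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\sat}{\mathrm{sat}}
\newcommand{\peak}{\mathrm{peak}}
\newcommand{\Ks}{\mathcal{K}_*}

\begin{document}

\title{A Short Proof and a Correction of the Peak Age Formula for
Remote Monitoring with Satellites}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a monitoring system in which IoT sensors, UAVs and an
intermittently available satellite share one channel. Kang, Tripathi and
Brinton gave a formula for its weighted peak Age of Information (AoI) under
stationary randomized scheduling. We give a short derivation in their setting
of fixed UAV trajectories, independent packet losses and two-state Markov
availability, assuming that every cell is updated at a positive rate. We
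average over scheduling rounds, so the formula follows from one geometric sum
and one linear equation. The formula as printed is not exact, and we give a
counterexample. We prove it with its availability factor corrected and one
summation index repaired. Its series of incomplete Beta functions reduces to
an elementary expression.
\end{abstract}

\section{Introduction}

A region can be monitored from the ground, from the air and from orbit. Ground
sensors and unmanned aerial vehicles (UAVs) each see a few locations. A
satellite sees all of them, but its updates are long and are lost if coverage
ends during transmission. When these sources share a channel, time given to
one of them makes the information from the others older.

Kang, Tripathi and Brinton~\cite{KTB} quantify this tradeoff. Their main
result, \cite[Prop.~IV.2]{KTB}, expresses the weighted peak Age of Information
(AoI) of a stationary randomized policy in terms of the system parameters.
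Their argument follows a cell from one update to the next. This interval is
complicated, since it may contain transmissions for other cells, aborted
satellite updates and changes of availability. We therefore ask:
\begin{itemize}
\item[ ] \textbf{\textit{Can the peak age be read off from a single scheduling
decision?}}
\end{itemize}
It can. The intervals between updates add up to the elapsed time, so their
average is the mean time consumed by a decision divided by the probability
that the decision updates the cell.

\subsection{Related works}

Peak AoI was introduced in~\cite{CCE}. Huang and Modiano~\cite[Prop.~1]{HM}
write its mean as an update interval plus a system time, and we use the same
decomposition. Their formula for the multi-class M/G/1/1 queue has the shape of
our Lemma~\ref{lem:round}. Zhao, Tripathi and Kadota~\cite[Prop.~3]{ZTK}
analyze the randomized multi-packet policy considered here, with one source per
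destination age and no satellite, by recurrence times.

The only earlier argument we know for the satellite formula is the sketch in
the appendix of~\cite{KTB}. For the first moments, it solves a first-passage
recursion with four cases, sums a negative binomial series, differentiates a
generating function and leaves the time lost to aborts as a ratio of infinite
series. It does not derive the availability factor $\beta_{\sat}$ that appears
in the statement. We keep the model and notation of that paper, including the
quantities $\gamma$ and $\psi$ below.

Our tools are classical. Dividing mean reward by mean duration is the
renewal-reward principle~\cite{Ross}. Lu et al.~\cite{Lu} observe an on-off
satellite link at update times to obtain a two-state chain, as we do at
decision times. Our strong law uses the standard argument along squares, with
monotone interpolation as in~\cite{Ete}.

\subsection{Summary of Contributions}

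We work in the model of Sec.~\ref{sec:model}: fixed trajectories and
scheduling probabilities, independent packet losses, Markov availability with
switching probabilities in $(0,1)$, and a positive update rate at every cell.
\begin{itemize}
\item We reduce the peak age to three averages over one scheduling round. This
replaces the first-passage recursions, with or without the satellite.
\item We compute these averages with one geometric sum, and the availability
factor with one linear equation. Update sizes and loss probabilities are
arbitrary, and availability need not vary slowly.
\item We show that \cite[Prop.~IV.2]{KTB} is false as printed, so it cannot be
proved verbatim. Proposition~\ref{prop:sat} is the same statement with the
value of $\beta_{\sat}$ and one summation index corrected.
\end{itemize}
The proof uses no result of~\cite{KTB}. We do not treat the lower bound or the
Max-Weight policy of that paper.

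\section{System Model and Problem Formulation}\label{sec:model}

\subsection{Network Model}

The region is a finite set $V$ of cells, and cell $m$ has weight
$\alpha_m>0$. The nodes are a finite set $\Ks$ of terrestrial nodes (sensors
and UAVs) and one satellite. A sensor always covers the same cell. A UAV
follows a fixed sequence of positions, advances one position whenever it
completes an update, and covers a set of cells determined by its position. For
$k\in\Ks$, let $f_{m,k}$ be the long-run fraction of slots in which $k$ covers
$m$. We assume that this limit exists and is almost surely constant.

Satellite availability is a Markov chain $M(t)\in\{0,1\}$. In each slot it
moves from $1$ to $0$ with probability $\lambda_A\in(0,1)$, and from $0$ to $1$
with probability $\lambda_U\in(0,1)$. Put
\[
\pi_A=\frac{\lambda_U}{\lambda_A+\lambda_U},\qquad
\rho=1-\lambda_A-\lambda_U .
\]
Then $|\rho|<1$ and
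\begin{equation}\label{eq:mix}
\E[M(t+j)-\pi_A\mid M(t)]=\rho^{\,j}\,(M(t)-\pi_A).
\end{equation}
A completed satellite update covers every cell.

\subsection{Communication Model}

An update of node $k$ has $l_k\ge1$ packets. Each attempt takes one slot and
succeeds with probability $p_k\in(0,1]$. Time is divided into \emph{rounds}.
At the start of a round the scheduler draws node $k$ with probability $\mu_k$,
where $\sum_k\mu_k\le1$, and that node generates a fresh update. The draws,
the packet outcomes and $M$ are mutually independent.

The round lasts one slot if no node is drawn, if the satellite is drawn while
$M=0$, or if the first packet is lost. Otherwise the node keeps the channel
until all its packets are received. The exception is that a satellite round is
\emph{aborted} at the first slot with $M=0$. That slot carries no packet and
is the last slot of the round. This is the convention expressed by the formula
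for $\E[X_w]$ in \cite[Prop.~IV.2]{KTB}. Other conventions are treated at the
end of the appendix.

\subsection{Age of Information (AoI)}

Fix a cell $m$, and let $d_i$ be the slot in which the $i$th update covering it
is delivered. The \emph{service time} $S_i$ of this update is the length of
its round minus one. Its \emph{waiting time} is $W_i=d_i-d_{i-1}-S_i$, with
$d_0=S_0=0$. As in the age recursion of~\cite{KTB}, an update has age $1$ in
the first slot of its round. Hence the $i$th peak is
\begin{equation}\label{eq:peak}
A_m^{\peak}(i)=S_{i-1}+W_i+S_i+1 .
\end{equation}
A different initial age changes only the first peak.

\subsection{Policy Objectives}

We write $\E[S_m]$, $\E[W_m]$ and $\bar A_m^{\peak}$ for the limits of the
expected averages of the first $N$ service times, waiting times and peaks. The
Expected Weighted Sum Peak AoI (EWSPAoI) is
\[
\E[J^{\peak}]=\frac1{|V|}\sum_{m\in V}\alpha_m\bar A_m^{\peak}.
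\]

\section{AoI Analysis: Averaging over Rounds}

We first record the strong law that justifies our averages. The weights $c_i$
allow for an arbitrary fixed UAV trajectory.

\begin{lemma}\label{lem:law}
Let $X_n\in\{0,1\}$ and $Y_n\ge0$. Suppose that, given
$X_1,Y_1,\dots,Y_{n-1},X_n$, the pair $(Y_n,X_{n+1})$ has finite variance and
a law that depends only on the value of $X_n$. Suppose also that
\[
\sigma=\Prob(X_{n+1}=1\mid X_n=1)-\Prob(X_{n+1}=1\mid X_n=0)
\]
satisfies $|\sigma|<1$. Let $y$ be the mean of $Y_n$ when $X_n$ has its
stationary law. Then, for any fixed $c_i\in\{0,1\}$,
\[
\sum_{i\le n}c_iY_i=y\sum_{i\le n}c_i+o(n)\quad\text{almost surely.}
\]
\end{lemma}

The values of $M$ in the first slots of successive rounds form a two-state
Markov chain. Let $\beta_{\sat}$ be its stationary probability of state $1$.
For a round started from this stationary law, let $\bar L$ be the mean length,
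and let $q_k$ be the probability that node $k$ completes an update. Let $s_k$
be the mean service time of an update completed by $k$. Define
\begin{align*}
C_m&=\sum_{k\in\Ks}q_kf_{m,k}+q_{\sat},\\
R_m&=\sum_{k\in\Ks}q_kf_{m,k}s_k+q_{\sat}s_{\sat}.
\end{align*}

\begin{lemma}\label{lem:round}
If $C_m>0$, then
\[
\E[S_m]=\frac{R_m}{C_m},\qquad \E[W_m]=\frac{\bar L-R_m}{C_m},
\]
\[
\bar A_m^{\peak}=2\E[S_m]+\E[W_m]+1=1+\frac{\bar L+R_m}{C_m}.
\]
The corresponding sample averages converge to the same limits almost surely.
\end{lemma}

On average, a round uses $\bar L$ slots and brings the cell $C_m$ updates with
total service time $R_m$. The lemma says that nothing else about the round
matters. The two lemmas are proved in Appendices~\ref{app:law}
and~\ref{app:round}.

\section{Randomized Scheduling Policy}

We now evaluate $\bar L$, $C_m$ and $R_m$, first for terrestrial nodes alone
and then with the satellite.

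\subsection{Randomized Scheduling without Satellite Support}

\begin{proposition}\label{prop:nosat}
Suppose that $\mu_{\sat}=0$ and that $B_m=\sum_{k\in\Ks}\mu_kp_kf_{m,k}>0$ for
every cell. Then $\E[J^{\peak}]$ equals
\[
\frac1{|V|}\sum_{m\in V}\alpha_m
\Bigl(1+\frac{1+\sum_{k\in\Ks}\mu_k(1+f_{m,k})(l_k-1)}{B_m}\Bigr).
\]
\end{proposition}

This is \cite[Prop.~IV.1]{KTB}. There the constant $1$ is written outside the
weighted sum, which is equivalent when the weights average to one. The proof
is in Appendix~\ref{app:nosat}.

\subsection{Randomized Scheduling with Satellite Support}

The length of a round given to a terrestrial node with parameters $l,p$ has
generating function
\[
\psi(z;l,p)=z\Bigl(1-p+p\Bigl(\frac{pz}{1-(1-p)z}\Bigr)^{l-1}\Bigr).
\]
Let $X_w$ be the number of slots after the first in an aborted round, and put
\begin{gather*}
\theta=p_{\sat}+\lambda_A-p_{\sat}\lambda_A,\qquad
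\gamma=\Bigl(\frac{p_{\sat}(1-\lambda_A)}{\theta}\Bigr)^{l_{\sat}-1},\\
D=\sum_{k\in\Ks}\mu_k\psi(\rho;l_k,p_k)+\Bigl(1-\sum_{k\in\Ks}\mu_k\Bigr)\rho .
\end{gather*}

\begin{proposition}\label{prop:sat}
In the model of Sec.~\ref{sec:model},
\begin{equation}\label{eq:beta}
\beta_{\sat}=\frac{\pi_A(1-D)}{1-D+\rho\,\mu_{\sat}p_{\sat}(1-\gamma)},
\end{equation}
and $C_m=\sum_{k\in\Ks}\mu_kp_kf_{m,k}+\beta_{\sat}\mu_{\sat}p_{\sat}\gamma$.
If $C_m>0$ for every cell, then
\[
\E[J^{\peak}]=\frac1{|V|}\sum_{m\in V}\alpha_m\bigl(2\E[S_m]+\E[W_m]+1\bigr),
\]
where
\begin{align*}
\E[S_m]&=\frac1{C_m}\Bigl(\sum_{k\in\Ks}\mu_kf_{m,k}(l_k-1)\\
&\qquad\qquad+\beta_{\sat}\mu_{\sat}p_{\sat}\gamma\,\frac{l_{\sat}-1}{\theta}\Bigr),\\
\E[W_m]&=\frac1{C_m}\Bigl(1+\sum_{k\in\Ks}\mu_k(1-f_{m,k})(l_k-1)\\
&\qquad\qquad+\beta_{\sat}\mu_{\sat}p_{\sat}(1-\gamma)\E[X_w]\Bigr),
\end{align*}
and
\begin{equation}\label{eq:waste}
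(1-\gamma)\E[X_w]=\frac{1-\gamma}{\lambda_A}-\frac{\gamma(l_{\sat}-1)}{\theta}.
\end{equation}
\end{proposition}

When $l_{\sat}=1$ there are no aborts, and the term \eqref{eq:waste} is zero.
Equation~\eqref{eq:beta} shows that the availability seen by the scheduler
differs from $\pi_A$ only because of aborts. The proof is in
Appendix~\ref{app:sat}.

\subsection{Comparison with the Printed Formula}

The expressions for $\gamma$, $C_m$, $\E[S_m]$, $\E[W_m]$ and $\E[J^{\peak}]$
are exactly those of \cite[Prop.~IV.2]{KTB}. Two inputs differ.

\emph{The time lost to an abort.} Let $l_{\sat}\ge2$. Once the first packet is
received, an abort with $X_w=j+1$ has probability
\[
w_j=\lambda_A(1-\lambda_A)^j\,
\Prob\bigl(\mathrm{Bin}(j,p_{\sat})<l_{\sat}-1\bigr).
\]
The last factor is $1-I_{p_{\sat}}(l_{\sat}-1,j-l_{\sat}+2)$, where $I$ is the
regularized incomplete Beta function, read as zero when its second argument is
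not positive. Thus
\[
\E[X_w]=1+\sum_{j\ge0}jw_j\Big/\sum_{j\ge0}w_j ,
\]
and \eqref{eq:waste} evaluates this ratio. The printed series is the same,
except that its denominator starts at $j=1$. For $l_{\sat}=2$ and
$p_{\sat}<1$, that misprint gives $1+1/\theta$ in place of $1/\theta$.

\emph{The availability factor.} The printed value is
\[
\frac{D_A(1-D_U)}{D_A(1-D_U)+D_U(1-D_A)},
\]
where $D_A=\sum_k\mu_k\psi(1-\lambda_A;l_k,p_k)$ is a sum over all nodes and
$D_U=\sum_{k\in\Ks}\mu_k\psi(1-\lambda_U;l_k,p_k)$.

For a counterexample, take one cell of weight $1$, with
$\mu_{\sat}=p_{\sat}=l_{\sat}=1$, $\lambda_A=2/3$ and $\lambda_U=1/3$. The
slots are then available independently with probability $1/3$, and each
available slot delivers an update. The mean gap between deliveries is $3$, so
the peak age is $4$, as Proposition~\ref{prop:sat} states. However, $D_U=0$,
so the printed factor is $1$ and the printed peak age is $2$.

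No abort occurs in this example, so the abort convention is irrelevant. By
continuity, the discrepancy persists when terrestrial nodes have small positive
probabilities and $p_{\sat}$ is slightly below $1$. Adding the missing idle
slot to $D_U$ does not repair it: then $D_U=2/3$, the factor is $1/5$, and the
peak age comes out as $6$.

\section{Conclusion}

Under stationary randomized scheduling, the peak age of a cell is determined
by the mean length, delivery probability and delivered service time of one
round. In the model of Sec.~\ref{sec:model}, this gives a short proof of the
formula of Kang, Tripathi and Brinton with its availability factor and one
index corrected. The resulting expression is a rational function of the system
probabilities.

\begin{thebibliography}{9}
\bibitem{KTB} S.~Kang, V.~Tripathi, and C.~G. Brinton, ``Exploring performance
tradeoffs in age-aware remote monitoring with satellites,'' arXiv:2602.15145,
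2026.
\bibitem{CCE} M.~Costa, M.~Codreanu, and A.~Ephremides, ``Age of information
with packet management,'' in \emph{Proc. IEEE ISIT}, 2014.
\bibitem{HM} L.~Huang and E.~Modiano, ``Optimizing age-of-information in a
multi-class queueing system,'' arXiv:1504.05103, 2015.
\bibitem{ZTK} Z.~Zhao, V.~Tripathi, and I.~Kadota, ``Scheduling policies for
age minimization in wireless networks with mixed update sizes,''
arXiv:2503.23658, 2025.
\bibitem{Ross} S.~M. Ross, \emph{Stochastic Processes}, 2nd~ed. Wiley, 1996.
\bibitem{Lu} Y.~Lu, H.~H. Yang, N.~Pappas, G.~Geraci, C.~Ma, and T.~Q.~S.
Quek, ``Analysis of age of information in non-terrestrial networks,''
arXiv:2310.03969, 2023.
\bibitem{Ete} N.~Etemadi, ``An elementary proof of the strong law of large
numbers,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~55, pp.~119--122, 1981.
\end{thebibliography}

\appendix

\subsection{Proof of Lemma~\ref{lem:law}}\label{app:law}

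Let $\bar x$ be the stationary mean of $X_n$. For $j>i$, the conditional mean
of $Y_j-y$ given the history up to $X_{i+1}$ is a fixed multiple of
$\sigma^{j-i-1}(X_{i+1}-\bar x)$. Hence
$\E[(Y_i-y)(Y_j-y)]=O(|\sigma|^{j-i-1})$, and $\sum_{i\le n}c_i(Y_i-y)$ has
second moment $O(n)$. Chebyshev's inequality and the Borel--Cantelli lemma give
the claim along $n=1,4,9,\dots$. Between consecutive squares, $\sum c_iY_i$ is
monotone and $y\sum c_i$ changes by $O(\sqrt n)$, so the claim holds for all
$n$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:round}}\label{app:round}

Ignore nodes with $\mu_k=0$. Cutting time after each update completed by node
$k$ divides it into the \emph{periods} of $k$. Lemma~\ref{lem:law} applies both
to rounds and to periods, with $X_n$ the value of $M$ in the first slot.
Indeed, each starts with a fresh draw. Its length has finite variance, being
the hitting time of an always reachable set for the finite chain that records
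$M$, the node in service and its outstanding packets. Finally, $X_{n+1}$ arises
from its last slot by one step of $M$. Both probabilities defining $\sigma$
therefore lie between $\lambda_U$ and $1-\lambda_A$, so $|\sigma|\le|\rho|<1$.

\emph{Coverage.} Let $c_j$ indicate that the $j$th update completed by
$k\in\Ks$ covers $m$. The node does not move during a period.
Lemma~\ref{lem:law}, applied to period lengths with weights $c_j$ and with
weights $1$, shows that it covers $m$ in a fraction
$n^{-1}\sum_{j\le n}c_j+o(1)$ of the slots of its first $n$ periods. So $c_j$
has average $f_{m,k}$. The service times of its completed updates are i.i.d.
By Lemma~\ref{lem:law} with $X_n$ constant, their $c_j$-weighted average is
$f_{m,k}s_k$. The same holds for the satellite with $c_j=1$ and $1$ in place of
$f_{m,k}$.

\emph{Counting.} By Lemma~\ref{lem:law}, the first $n$ rounds last
$\bar Ln+o(n)$ slots and contain $q_kn+o(n)$ completions by $k$. They therefore
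contain $C_mn+o(n)$ deliveries to $m$, with total service time $R_mn+o(n)$.
Taking $n$ to be the round of the $N$th delivery gives, almost surely,
\[
\frac1N\sum_{i\le N}(W_i+S_i)=\frac{d_N}{N}\to\frac{\bar L}{C_m},\qquad
\frac1N\sum_{i\le N}S_i\to\frac{R_m}{C_m}.
\]
With \eqref{eq:peak}, these are the three claimed limits.

\emph{Expectations.} Each of the three averages is at most $1+2d_N/N$. Since
$C_m>0$, some node has weights $c_j$ with positive average. The cell receives
$N$ updates within a deterministic number $O(N)$ of that node's periods. By
Minkowski's inequality, $d_N/N$ is bounded in $L^2$. The averages are thus
uniformly integrable, and their expectations converge to the same
limits.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:nosat}}\label{app:nosat}

A terrestrial node completes an update exactly when it is drawn and its first
packet succeeds. Each remaining packet takes $1/p_k$ slots on average. Hence
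\begin{equation}\label{eq:terr}
q_k=\mu_kp_k,\qquad q_ks_k=\mu_k(l_k-1).
\end{equation}
Without the satellite, $\bar L=1+\sum_kq_ks_k$ and $C_m=B_m$. Now apply
Lemma~\ref{lem:round}.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:sat}}\label{app:sat}

Write $p=p_{\sat}$ and $r=l_{\sat}-1$.

\emph{One satellite update.} With probability $u=\beta_{\sat}\mu_{\sat}p$, a
round begins with a received satellite packet. Each further slot of that round
brings an abort with probability $\lambda_A$, a received packet with
probability $(1-\lambda_A)p$, and otherwise a retry. The first two
probabilities add up to $\theta$. So each remaining packet is settled after a
geometric number of slots with mean $1/\theta$. Independently of that number,
it is received with probability $g=1-\lambda_A/\theta$.

The update therefore completes with probability $g^r=\gamma$, and its mean
service time is then $r/\theta$. The $j$th remaining packet is reached with
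probability $g^{j-1}$, so the mean number of further slots is
\[
\frac{1+g+\dots+g^{r-1}}{\theta}=\frac{1-\gamma}{\lambda_A}.
\]
Splitting this mean between completed and aborted updates gives
\eqref{eq:waste}. Together with \eqref{eq:terr}, we have
\begin{gather*}
q_{\sat}=u\gamma,\qquad s_{\sat}=r/\theta,\\
\bar L=1+\sum_{k\in\Ks}\mu_k(l_k-1)+u\,\frac{1-\gamma}{\lambda_A}.
\end{gather*}
Lemma~\ref{lem:round} now gives every assertion except \eqref{eq:beta}.

\emph{The availability factor.} Let $X$ and $X'$ be the values of $M$ at the
start of a round and of the next one. If the satellite is not drawn, the length
$L$ of the round is independent of $M$. By \eqref{eq:mix}, $X'-\pi_A$ then has
conditional mean $\E[\rho^L](X-\pi_A)$, where $\E[\rho^L]$ is
$\psi(\rho;l_k,p_k)$ for node $k$ and $\rho$ for an idle round.

If the satellite is drawn, the value of $M$ in the last slot of the round is
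$X$, except that an abort lowers it by $1$. An abort has probability
$p(1-\gamma)X$. One more step of $M$ gives $X'-\pi_A$ the conditional mean
$\rho\,(X-p(1-\gamma)X-\pi_A)$. Averaging over the draw,
\begin{equation}\label{eq:step}
\E[X'-\pi_A\mid X]=D(X-\pi_A)-\rho\,\mu_{\sat}p(1-\gamma)X .
\end{equation}
In the stationary regime $\E[X]=\E[X']=\beta_{\sat}$, and solving the resulting
linear equation gives \eqref{eq:beta}. Its denominator is $1-\sigma$, which is
positive by Appendix~\ref{app:round}.\hfill$\square$

\medskip
\noindent\textbf{Remark (other readings of the model).} Parts of~\cite{KTB} use
slightly different conventions. Each of the following needs only a local change
in the proof.

\emph{1) Abort rule.} Let $h$ be the mean number of unavailable slots in an
aborted round, and $\eta$ the probability that the next round starts with
$M=1$. Our rule has $(h,\eta)=(1,\lambda_U)$. Releasing the channel at once has
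$(0,0)$, and holding it until the satellite returns has $(1/\lambda_U,1)$. In
each case, add $h-1$ to $\E[X_w]$, and replace the explicit factor $\rho$ in
\eqref{eq:beta} and \eqref{eq:step} by $1-\lambda_A-\eta$. We still have
$|\sigma|<1$ for rounds, because a round starting with $M=0$ is never aborted
and so $0<\Prob(X'=1\mid X=0)<1$.

\emph{2) Probabilities that depend on availability.} Suppose that the scheduler
uses $\mu_k^A$ when $M=1$ and $\mu_k^U$ when $M=0$, as in
\cite[Sec.~IV-C]{KTB}. Let $D^A$ and $D^U$ be the corresponding values of $D$.
Equation~\eqref{eq:step} holds in each state with its own value of $D$. Hence
$\beta_{\sat}=b/(a+b)$, where $b=\pi_A(1-D^U)$ and
\[
a=(1-\pi_A)(1-D^A)+\rho\,\mu_{\sat}^Ap(1-\gamma).
\]
The other formulas hold with $\mu_{\sat}=\mu^A_{\sat}$ and
$\mu_k=\beta_{\sat}\mu_k^A+(1-\beta_{\sat})\mu_k^U$ for $k\in\Ks$.

\emph{3) Random trajectories.} Suppose that the positions of each UAV form a
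finite irreducible Markov chain, independent of the draws, the packet outcomes
and $M$. Conditioning on the trajectories gives the same almost sure limits.
The expectations also converge, because when $f_{m,k}>0$ the index of the $N$th
covering position has second moment $O(N^2)$.

\end{document}
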